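# Linear models for generic descent mappings on infinite-dimensional compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be an infinite-dimensional compact convex subset of a Banach space, and let $f$ be a bounded, convex and lower semicontinuous function on $K$ with a unique minimizer. We prove that a generic continuous self-mapping of $K$ which does not increase $f$ is topologically conjugate to the unilateral shift of infinite multiplicity, acting on the Hilbert ball with its weak topology. A generic equicontinuous sequence of such mappings is conjugate, by a single homeomorphism, to a rearrangement of one fixed sequence of shifts. If $K$ is a sublevel set of a convex function with affine domain and compact sublevel sets, such as the Dirichlet integral, and $f$ is its restriction, then the homeomorphism can be chosen to turn $f$, after normalization, into the square of the Hilbert norm.

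2020 *Mathematics Subject Classification.* 37C15, 54E52, 57N20, 90C25.

*Key words and phrases.* Convex Lyapunov function, generic property, Hilbert cube, infinite product, topological conjugacy, unilateral shift.

## 1. Introduction

A descent method for a convex function $f$ may be regarded as a dynamical system having $f$ as a Lyapunov function. The convergence of generic systems of this kind is studied in [9], [17] and [18]. In [17], Reich and Zaslavski treat a lower semicontinuous $f$ whose minimizing sequences converge to a point of continuity of $f$. They prove that the powers of a generic descent mapping, and the random products of a generic uniformly equicontinuous sequence of such mappings, converge uniformly to the minimizer.

How many different dynamical systems are there among these generic ones, and how do they depend on $f$? We show that on infinite-dimensional compact convex sets there is only one, up to conjugacy and the order of the terms. It is linear, and it depends neither on the set nor on the function.

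Residual conjugacy classes are known for homeomorphisms [12] and for continuous self-mappings [2] of the Cantor set. Eisner and Mátrai [8] showed that a generic linear contraction of a separable infinite-dimensional Hilbert space, in the strong operator topology, is unitarily equivalent to the backward shift of infinite multiplicity. Edelstein [7], following Janos, represented every continuous self-mapping of a compact metric space whose iterated images shrink to a point as the restriction of a linear operator to a compact set. That set depends on the mapping, so the representation does not decide when two mappings are conjugate. We know of no earlier classification of generic descent mappings.

Throughout the paper, $K$ is an infinite-dimensional compact convex subset of a real Banach space $X$, and $f:K\to\mathbb R$ is bounded, convex and lower semicontinuous, with a unique minimizer $x_*$. In comparison with [17], we add the compactness of $K$ and drop the continuity of $f$ at $x_*$. Noncompact sets are not treated here.

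As in [17], let $\mathfrak A$ be the set of continuous mappings $A:K\to K$ with $f(Ax)\le f(x)$ for all $x\in K$, and let $\mathfrak M_u$ be the set of equicontinuous sequences $\mathbf A=\{A_t\}_{t=1}^\infty\subset\mathfrak A$. These spaces are complete in the metrics
$$\rho(A,B)=\max_{x\in K}\|Ax-Bx\|,\qquad \rho_s(\mathbf A,\mathbf B)=\sup_t\rho(A_t,B_t).$$
Every $A\in\mathfrak A$ fixes $x_*$. For $\mathbf A\in\mathfrak M_u$, the closure $T(\mathbf A)$ of $\{A_t:t\ge1\}$ in $\mathfrak A$ is compact by the Arzelà–Ascoli theorem.

For a family $T$ of mappings, put $T(E)=\{Ax:A\in T,\ x\in E\}$ and $T^{n+1}(E)=T(T^n(E))$. A sequence $\mathbf A\in\mathfrak M_u$ is *strictly convergent* if $A_{r(n)}\cdots A_{r(1)}x\to x_*$ as $n\to\infty$, uniformly in $x$ and in the choice of indices $r$. With $T=T(\mathbf A)$, this is equivalent to
$$\bigcap_{n\ge1}T^n(K)=\{x_*\}.$$
A mapping $A$ is *convergent* if $A^nx\to x_*$ uniformly on $K$.

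We call a family $T$ *free* if, for $A,B\in T$, the equality $Ax=By$ holds only when $x=y=x_*$ or $(A,x)=(B,y)$. A closed subset $Z$ of a compact metric space $Y$ is a *Z-set* if the identity $I$ of $Y$ is a uniform limit of continuous mappings into $Y\setminus Z$.

Our models act on the closed unit ball $\mathbb B$ of $\ell^2$, which always carries the weak topology. For $\theta\in[0,1]$, define a linear isometry $V_\theta$ on the standard basis by
$$V_\theta e_n=(\cos\theta)\,e_{3n}+(\sin\theta)\,e_{3n+1},\qquad n\ge1,$$
and put $S=V_0$. Each $V_\theta$ is a unilateral shift of infinite multiplicity. Let $M$ be the set of midpoints of the intervals removed from $[0,1]$ in the construction of the Cantor ternary set.

We prove five theorems. The first two are topological counterparts of Wold's characterization of shifts.

**Theorem 1.1.** *Let $\mathbf A\in\mathfrak M_u$ and $T=T(\mathbf A)$, and let $\theta:T\to[0,1]$ be continuous and injective. There is a homeomorphism $h:K\to\mathbb B$ with $hAh^{-1}=V_{\theta(A)}$ for all $A\in T$ if and only if $\mathbf A$ is strictly convergent, $T$ is free, and $T(K)$ is a Z-set in $K$.*

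**Theorem 1.2.** *A mapping $A\in\mathfrak A$ is topologically conjugate to $S:\mathbb B\to\mathbb B$ if and only if it is convergent and injective and $A(K)$ is a Z-set in $K$.*

The next two answer our question.

**Theorem 1.3.** *The set of all $A\in\mathfrak A$ for which there is a homeomorphism $h:K\to\mathbb B$ with $hAh^{-1}=S$ is a dense $G_\delta$ subset of $\mathfrak A$.*

**Theorem 1.4.** *For every $\mathbf A$ in a dense $G_\delta$ subset of $(\mathfrak M_u,\rho_s)$, there are a homeomorphism $h:K\to\mathbb B$ and a bijection $t\mapsto\theta_t$ of $\mathbb N$ onto $M$ such that $hA_th^{-1}=V_{\theta_t}$ for all $t$. Consequently,*
$$A_{r(n)}\cdots A_{r(1)}=h^{-1}V_{\theta_{r(n)}}\cdots V_{\theta_{r(1)}}h$$
*for every $n$ and every choice of indices $r$.*

For many discontinuous functions of the calculus of variations, $f$ can be brought to a normal form together with the mappings. Call $(K,f)$ an *energy pair* if, in addition to our standing assumptions, $K=\{F\le c\}$ and $f=F|_K$, where $c\in\mathbb R$ and $F:X\to\mathbb R\cup\{\infty\}$ is a convex function with compact sublevel sets whose domain $\{F<\infty\}$ is an affine subspace. For a bounded connected Lipschitz domain $D$ and any $c>0$, examples are given by

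- the integral $\int_D|\nabla u|^p$ on $W_0^{1,p}(D)\subset L^p(D)$, where $1<p<\infty$;
- the total variation on the functions of mean zero in $BV(D)\subset L^1(D)$;
- the Lipschitz constant on the Lipschitz functions in $C[0,1]$ vanishing at $0$.

**Theorem 1.5.** *Let $(K,f)$ be an energy pair. On dense $G_\delta$ subsets of $\mathfrak A$ and $\mathfrak M_u$, the homeomorphisms in Theorems 1.3 and 1.4 can be chosen so that*
$$f(x)=f(x_*)+(c-f(x_*))\,\|h(x)\|^2\quad\text{for all }x\in K.$$

Thus, for an energy pair, generic products converge uniformly to the minimizer while $f$ stays constant along every trajectory. The closest earlier result on normal forms of such functions that we know is due to Dijkstra and van Mill [5], who proved that the supremum norm and the $\ell^p$ norms are topologically equivalent as functions on $\mathbb R^{\mathbb N}$.

Three observations show the limits of these theorems.

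1. Infinite dimension cannot be dropped. For $K=[0,1]$ and $f(x)=x$, the conditions $A(1)>\max A^2$ and $A(1)<\max A^2$ define disjoint open subsets of $\mathfrak A$ which are invariant under conjugacy. They contain $x/2$ and $x(1-x)$, respectively, so no conjugacy class is dense.
2. The rearrangement in Theorem 1.4 is needed. The sequences conjugate to a fixed sequence form a separable set, whereas $\mathfrak M_u$ is not separable.
3. If $f$ is continuous at $x_*$, then no class in $\mathfrak A$ under $f$-preserving conjugacy is dense. Indeed, the invariant $\sup f\circ A$ is close to $f(x_*)$ near the constant mapping and close to $\sup f$ near the identity.

Section 2 develops the tools for moving subsets of $\mathbb B$. Theorems 1.1 and 1.2 are proved in Section 3, Theorems 1.3 and 1.4 in Section 4, and Theorem 1.5 in Section 5.

## 2. Auxiliary results

We use two classical theorems, both of which can be found in [3]. By Keller's theorem, every infinite-dimensional compact metrizable convex subset of a locally convex space is homeomorphic to the Hilbert cube. By Anderson's theorem [1], every homeomorphism between Z-sets of two Hilbert cubes extends to a homeomorphism between the cubes. Points of the Hilbert cube are Z-sets.

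The topology of $\mathbb B$ is induced by the norm $|x|=(\sum_n4^{-n}x_n^2)^{1/2}$. If $P_N$ is the projection onto the first $N$ coordinates, then $|x|\le\|x\|$ and $|x-P_Nx|\le2^{-N}\|x\|$.

Let $Z\subset\mathbb B$ be closed and contain $0$. We call $Z$ *flat* if infinitely many coordinates vanish on it. A flat set is a Z-set, since it is avoided by $x\mapsto(1-\epsilon)P_Nx+\epsilon e_m$ whenever $m>N$ is one of these coordinates.

In this section and the next, $\Theta\subset[0,1]$ is nonempty and compact, and $\mathcal V=\{V_\theta:\theta\in\Theta\}$. The family $\mathcal V$ is free, with $0$ in place of $x_*$. The set $\mathcal V(\mathbb B)$ is flat. The first $3^n-1$ coordinates vanish on $\mathcal V^n(\mathbb B)$, so $\bigcap_n\mathcal V^n(\mathbb B)=\{0\}$.

Denote by $\mathfrak D(Z)$ the set of continuous mappings $\Phi:Z\to\mathbb B$ with $\|\Phi x\|\le\|x\|$. Since the norm is weakly lower semicontinuous, this is a complete separable space in the metric $d_Z(\Phi,\Psi)=\max_{x\in Z}|\Phi x-\Psi x|$. When $Z=\mathbb B$ we write $\mathfrak D$ and $d$.

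Let $G_0$ be the group of homeomorphisms of $\mathbb B$ fixing $0$, and let
$$G_1=\{g\in G_0:g,g^{-1}\in\mathfrak D\}$$
be the closed subgroup of those which preserve $\|\cdot\|$. Both are Polish groups under uniform convergence. The letter $G$ stands for either of them. An *isotopy* in $G$ is a continuous path $g_\sigma\in G$, $0\le\sigma\le1$, with $g_0=I$. It is *supported* in a closed set $E$ if every $g_\sigma$ is the identity off $E$.

The first lemma uses the contraction of Dixmier and Douady [6]; for the Hilbert cube, compare Wong [19].

**Lemma 2.1.** *Every $g\in G$ is the endpoint of an isotopy in $G$.*

*Proof.* Put $p=2$ if $G=G_1$ and $p=\infty$ if $G=G_0$. Identify $\mathbb B$ with the unit ball of $L^p(0,1)$, in the weak topology of $L^2(0,1)$, so that the origins correspond. For $p=2$ we use a linear isometry, and for $p=\infty$ the theorems of Keller and Anderson. For $0<\sigma\le1$, put $(R_\sigma x)(s)=\sigma^{1/p}x(\sigma s)$ and
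$$(g_\sigma x)(s)=\begin{cases}\sigma^{-1/p}(gR_\sigma x)(s/\sigma),&s<\sigma,\\ x(s),&s\ge\sigma.\end{cases}$$
The same formula applied to $g^{-1}$ gives the inverse of $g_\sigma$. Thus $g_\sigma\in G$ and $g_1=g$.

The two dilations in this formula depend strongly continuously on $\sigma>0$ as operators on $L^2$, and they are adjoint to each other up to a scalar factor. Hence $g_\sigma x$ is jointly continuous for $\sigma>0$. Finally, $|\langle g_\sigma x-x,y\rangle|\le2\|y1_{(0,\sigma)}\|_{L^2}$ for $y\in L^2$, so $g_\sigma\to I$ uniformly as $\sigma\to0$. □

The next three lemmas give a norm-preserving substitute for Anderson's theorem.

**Lemma 2.2.** *Let $\Phi\in\mathfrak D(Z)$, $\delta>d_Z(\Phi,I)$ and $\eta>0$. There is $b\in\mathfrak D$ such that $b=P_NbP_N$ for all large $N$, $\|bx\|<\|x\|$ for $x\ne0$, and*
$$d(b,I)<\delta,\qquad d_Z(b,\Phi)<\eta.$$

*Proof.* For $p\in\mathbb B$, let $p'=\Phi p$ if $p\in Z$ and $p'=p$ otherwise. Put $b_p=(1-1/m)P_mp'$. If $m=m(p)$ is large, then $p$ has a neighborhood $U_p$ in which every point $x$ satisfies
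$$\|b_p\|<\|x\|\ \text{ unless }b_p=0,\qquad |b_p-x|<\delta,\qquad |b_p-\Phi x|<\eta\ \text{ if }x\in Z.$$
Here we use the lower semicontinuity of the norm, and we take $U_p$ disjoint from $Z$ when $p\notin Z$.

We may assume that $U_p=\{\psi_p>0\}$, where $\psi_p\ge0$ is a continuous function of finitely many coordinates. Choose a finite subcover and, summing over it, set $bx=\sum\psi_p(x)b_p/\sum\psi_p(x)$. The required inequalities follow from convexity and compactness. □

Call $Z$ *tame* if, for all $\Phi\in\mathfrak D$ and $\eta>0$, there is $g\in G_1$ with
$$d(g,I)<d(\Phi,I)+\eta,\qquad d_Z(g,\Phi)<\eta.\tag{2.1}$$
The following proof adapts Klee's device [13] of storing a point in unused coordinates.

**Lemma 2.3.** *Every flat set $Z$ is tame.*

*Proof.* Given $\Phi\in\mathfrak D$ and $\eta>0$, put $\delta=d(\Phi,I)+\eta$ and apply Lemma 2.2 on all of $\mathbb B$ to obtain $b$. Fix $N$ with $b=P_NbP_N$ and $2^{1-N}<\eta$, and identify $P_N\ell^2$ with $\mathbb R^N$. Write $x=(u,v,w)$, where $u=P_Nx$, the vector $v\in\mathbb R^N$ consists of $N$ further coordinates vanishing on $Z$, and $w$ consists of the rest. For a fixed $\alpha$ with $0<\alpha<\min\{\eta,1\}$, let
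$$R(u,v,w)=(u\cos\alpha-v\sin\alpha,\ u\sin\alpha+v\cos\alpha,\ w).$$
Then $R\in G_1$ and $d(R,I)\le\alpha$.

For $v\ne0$, put $r=(\|u\|^2+\|v\|^2)^{1/2}$ and $p=rv/\|v\|$. The pairs $(u,v)$ with $v\ne0$ correspond homeomorphically to the pairs $(u,p)$ with $\|u\|<\|p\|$. The points $a=p\cos\alpha$ and $bp$ lie in the open ball $D_r\subset\mathbb R^N$ of radius $r$ about $0$. Write $u=(1-\lambda)a+\lambda s$ with $\|s\|=r$ and $0\le\lambda<1$. The number $\lambda$ is uniquely determined and continuous in $(u,p)$. Set
$$u'=(1-\lambda)bp+\lambda s=u+(1-\lambda)(bp-a).$$
For fixed $p$, the mapping $u\mapsto u'$ is a bijection of $D_r$.

Let $\Gamma$ replace $u$ by $u'$ while keeping $p$ and $w$ fixed, and let $\Gamma$ be the identity where $v=0$. This is a norm-preserving bijection of $\mathbb B$, continuous where $v\ne0$. From $\|u\|\le r-(1-\lambda)r(1-\cos\alpha)$ we obtain
$$\|u'-u\|\le2r(1-\lambda)\le\frac{2(r-\|u\|)}{1-\cos\alpha}\le\frac{2\|v\|}{1-\cos\alpha}.$$
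Since $\|u\|^2+\|v\|^2$ is preserved, $\Gamma$ is continuous where $v=0$ as well. By compactness, $\Gamma\in G_1$.

Put $g=\Gamma R$. We have $|u'-u|\le|bp-p|+|p-a|<\delta+\alpha$, and therefore
$$d(g,I)\le\delta+2\alpha+2^{1-N}<d(\Phi,I)+4\eta.$$
If $x=(u,0,w)\in Z$ and $u\ne0$, then at the point $Rx$ we have $p=u$ and $\lambda=0$. Hence $P_Ngx=bu=bx$, and this also holds when $u=0$. Thus $d_Z(g,\Phi)<2\eta$. As $\eta$ is arbitrary, $Z$ is tame. □

**Lemma 2.4.** *Every norm-preserving homeomorphism $\phi:Z\to Z'$ between tame sets extends to an element of $G_1$.*

*Proof.* We use a standard category argument for group actions; see [11] and [12]. The group $G_1$ acts continuously on $\mathfrak D(Z)$ by composition. Let $\mathcal O=\{g|_Z:g\in G_1\}$ and $U_\delta=\{g\in G_1:d(g,I)<\delta\}$. By Lemma 2.2 and tameness, the closure of $\{g|_Z:g\in U_\delta\}$ contains the open ball of radius $\delta$ about $I|_Z$. Taking $\delta$ large, we see that $\mathcal O$ is dense.

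Suppose that closed sets $C_1,C_2,\dots$ cover $\mathcal O$. By Baire's theorem, one of the closed sets $\{g:g|_Z\in C_n\}$ contains a translate $g_0U_\delta$. Then $C_n$ contains the image of an open ball under $g_0$, which is open. Hence $\mathcal O$ is not meager.

Being analytic, $\mathcal O$ has the Baire property, so it is residual in some nonempty open set $W$. It is then residual in every $gW$. The union of these sets contains $\mathcal O$ and is therefore dense. Thus $\mathcal O$ is residual in $\mathfrak D(Z)$.

The same applies to $Z'$. Since $\Phi\mapsto\Phi\phi$ is an isometry of $\mathfrak D(Z')$ onto $\mathfrak D(Z)$, the set $\{g'\phi:g'\in G_1\}$ is also residual in $\mathfrak D(Z)$. Hence $g'\phi=g|_Z$ for some $g,g'\in G_1$, and $(g')^{-1}g$ extends $\phi$. □

**Lemma 2.5.** *Let $g_\sigma$ be an isotopy in $G$ supported in a closed set $E\ni0$, and let $U$ be a neighborhood of $\mathcal V(E)$. There is an isotopy $\tilde g_\sigma$ in $G$, supported in a closed set $\tilde E$ with $0\in\tilde E\subset U$, such that*
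$$\tilde g_\sigma V_\theta=V_\theta g_\sigma\quad\text{for all }\theta\in\Theta,\ \sigma\in[0,1].$$

*Proof.* We first change coordinates. Consider points $(y,u,z)$ of $\ell^2\oplus\mathbb R\oplus\ell^2$, with the weak topology. If $G=G_1$, let $\Omega$ be the unit ball of this Hilbert space; it is a copy of $\mathbb B$ after renumbering the coordinates. If $G=G_0$, let
$$\Omega=\{(y,u,z):\|y\|^2+u^2\le1,\ \|z\|\le1\}.$$
For $\omega\in\mathbb R$ and $x\in\mathbb B$, put
$$j(\omega,x)=(y,\omega|y|),\qquad y_n=(1+4^{-n}\omega^2)^{-1/2}x_n.$$
Then $j$ is continuous and $\|j(\omega,x)\|=\|x\|$. It maps $\mathbb R\times(\mathbb B\setminus\{0\})$ homeomorphically onto the part $y\ne0$ of the unit ball of $\ell^2\oplus\mathbb R$, the inverse being determined by $\omega=u/|y|$.

The correspondence $V_\theta x\mapsto(j(\theta,x),0)$, $\theta\in\Theta$, is a norm-preserving homeomorphism, since both its domain and its range are obtained from $\Theta\times\mathbb B$ by collapsing $\Theta\times\{0\}$. Infinitely many coordinates vanish on each of these sets. If $G=G_0$, they are Z-sets by the argument given for flat sets, and we apply the theorems of Keller and Anderson. If $G=G_1$, we apply Lemmas 2.3 and 2.4. In both cases the correspondence extends to a homeomorphism $\psi:\mathbb B\to\Omega$, which in the second case preserves the norm.

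For $\epsilon>0$, consider the compact set
$$E^*=\{(j(\omega,x),z)\in\Omega:\ x\in E,\ \operatorname{dist}(\omega,\Theta)+|z|\le\epsilon\}.$$
By compactness, we can fix $\epsilon$ so small that $E^*\subset\psi(U)$. Put
$$\chi(\omega,z)=\max\{0,\ 1-(\operatorname{dist}(\omega,\Theta)+|z|)/\epsilon\}.$$
Define $k_\sigma:\Omega\to\Omega$ to be the identity where $y=0$, and elsewhere by
$$k_\sigma(j(\omega,x),z)=(j(\omega,g_{\sigma\chi(\omega,z)}x),z).$$
Since $\omega$ and $z$ are unchanged, $k_\sigma$ is a bijection of $\Omega$, norm-preserving if $G=G_1$. It is the identity off $E^*$, and it is jointly continuous where $y\ne0$.

If points of $E^*$ converge to a point with $y=0$, then their parameters $\omega$ are bounded, so $u\to0$ and $x\to0$. Since $g_\sigma x\to0$ as $x\to0$, uniformly in $\sigma$, joint continuity holds at these points too. Now take $\tilde g_\sigma=\psi^{-1}k_\sigma\psi$ and $\tilde E=\psi^{-1}(E^*)$. The required identity holds because $\chi=1$ on $\Theta\times\{0\}$. □

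## 3. Proofs of Theorems 1.1 and 1.2

The conjugacy will be built by successive corrections whose supports shrink to the origin.

**Lemma 3.1.** *Let $g\in G$, put $A_\theta=gV_\theta$ and $\mathcal A=\{A_\theta:\theta\in\Theta\}$, and assume that $\bigcap_n\mathcal A^n(\mathbb B)=\{0\}$. Then there is $H\in G$ with $HV_\theta=A_\theta H$ for all $\theta\in\Theta$.*

*Proof.* We construct closed sets $E_n\ni0$ and endpoints $g^{(n)}$ of isotopies in $G$ supported in $E_n$. With $H_0=I$ and $H_{n+1}=H_ng^{(n)}$, they will satisfy
$$H_{n+1}V_\theta=A_\theta H_n,\qquad\theta\in\Theta.\tag{3.1}$$
Write $E_n'=H_n(E_n)$. By Lemma 2.1, we may begin with $g^{(0)}=g$ and $E_0=\mathbb B$.

Suppose that the construction has been carried out up to $n$. By (3.1), $H_{n+1}(\mathcal V(E_n))=\mathcal A(E_n')$. Choose a neighborhood $U$ of $\mathcal V(E_n)$ so small that $U$ lies within $2^{-n}$ of $\mathcal V(E_n)$ and $H_{n+1}(U)$ lies within $2^{-n}$ of $\mathcal A(E_n')$, in the norm $|\cdot|$. Lemma 2.5 gives $E_{n+1}\subset U$ and $g^{(n+1)}$ with $g^{(n+1)}V_\theta=V_\theta g^{(n)}$. Then
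$$H_{n+2}V_\theta=H_{n+1}V_\theta g^{(n)}=A_\theta H_ng^{(n)}=A_\theta H_{n+1},$$
which completes the induction.

Let $L$ be the set of limits of convergent sequences $x_i\in E_{n_i}$ with $n_i\to\infty$. The choice of $U$ and the compactness of $\Theta\times\mathbb B$ give $L\subset\mathcal V(L)$. Hence $L\subset\bigcap_n\mathcal V^n(\mathbb B)=\{0\}$. The corresponding set $L'$ for the sets $E_n'$ satisfies $L'\subset\mathcal A(L')$, so $L'\subset\{0\}$ as well. Thus every neighborhood of $0$ contains $E_n\cup E_n'$ for all large $n$.

We have $H_{n+1}=H_n$ off $E_n$ and $H_{n+1}^{-1}=H_n^{-1}$ off $E_n'$. Both sequences $H_n$ and $H_n^{-1}$ therefore stabilize on each compact subset of $\mathbb B\setminus\{0\}$. Their limits are mutually inverse homeomorphisms of $\mathbb B\setminus\{0\}$, and these extend to its one-point compactification $\mathbb B$. The limit $H$ of $H_n$ preserves the norm if every $H_n$ does, because $Hx=H_nx$ for large $n$. Hence $H\in G$, and (3.1) yields $HV_\theta=A_\theta H$. □

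*Proof of Theorem 1.1.* If $h$ exists, then $h(x_*)=0$, since $V_\theta$ has no other fixed point. The three conditions hold for $\mathcal V$ and are preserved by conjugacy, so they are necessary.

Conversely, assume that they hold. By the theorems of Keller and Anderson, we may identify $(K,x_*)$ topologically with $(\mathbb B,0)$. Put $\Theta=\theta(T)$. Since $T$ and $\mathcal V$ are free, both $T(\mathbb B)$ and $\mathcal V(\mathbb B)$ are obtained from the compact space $T\times\mathbb B$ by collapsing $T\times\{0\}$. Hence
$$V_{\theta(A)}x\longmapsto Ax,\qquad A\in T,\ x\in\mathbb B,\tag{3.2}$$
is a homeomorphism between Z-sets. It extends to some $g\in G_0$. By strict convergence, Lemma 3.1 applies, and we take $h=H^{-1}$. □

*Proof of Theorem 1.2.* Apply Theorem 1.1 to the constant sequence $A_t=A$, with $\theta(A)=0$. □

## 4. Proofs of Theorems 1.3 and 1.4

We may assume that $x_*=0$ and $f(0)=0$. Two more lemmas are needed.

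**Lemma 4.1.** *Let $\delta>0$. There is $R\in\mathfrak A$ with finite-dimensional range and $\rho(R,I)\le\delta$. For each finite-dimensional subspace $Y\subset X$, there is $J\in\mathfrak A$ such that $\operatorname{span}J(K)$ is finite-dimensional and meets $Y$ only at $0$, and $Jx=Jy$ implies $\|x-y\|\le2\delta$.*

*Proof.* Take a finite continuous partition of unity $\{\psi_i\}$ on $K$ whose closed supports are nonempty and have diameter at most $\delta$. Let $y_i$ minimize $f$ on the support of $\psi_i$. By the convexity of $f$, the mapping $Rx=\sum_i\psi_i(x)y_i$ has the required properties.

Let $\Lambda$ be the set of indices $i$ with $0\notin\operatorname{supp}\psi_i$. For these, $f(y_i)>0$. Since $K$ is infinite-dimensional, there are points $z_i\in K$, $i\in\Lambda$, linearly independent modulo $Y$. After multiplying them by a small positive number, we have $f(z_i)\le f(y_i)$. Then $Jx=\sum_{i\in\Lambda}\psi_i(x)z_i$ defines an element of $\mathfrak A$.

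If $Jx=Jy$, then $\psi_i(x)=\psi_i(y)$ for all $i\in\Lambda$. If one of these numbers is positive, then $\|x-y\|\le\delta$. Otherwise $\|x\|,\|y\|\le\delta$. □

Call a property of nonempty compact sets $T\subset\mathfrak A$ *robust* if it is open in the Hausdorff metric and if any $A_1,\dots,A_m\in\mathfrak A$ have arbitrarily small perturbations $B_1,\dots,B_m\in\mathfrak A$ such that $\{B_1,\dots,B_m\}$ has the property.

A robust property holds for $\{A\}$ for an open dense set of $A\in\mathfrak A$. It also holds for $T(\mathbf A)$ for an open dense set of $\mathbf A\in\mathfrak M_u$. Indeed, $\mathbf A\mapsto T(\mathbf A)$ is nonexpansive, and the sequences taking finitely many values are dense in $\mathfrak M_u$ because each $T(\mathbf A)$ is compact.

**Lemma 4.2.** *For each $\epsilon>0$, the following properties of $T$ are robust:*

(a) *$T^n(K)\subset\{x:\|x\|<\epsilon\}$ for some $n$;*

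(b) *if $A,B\in T$ and $Ax=By$, then $\|x-y\|<\epsilon$ and $\min\{\rho(A,B),\|x\|\}<\epsilon$;*

(c) *there is a continuous mapping $P:K\to K\setminus T(K)$ with $\rho(P,I)<\epsilon$.*

*Proof.* If $T_j\to T$, then every sequence $A_j\in T_j$ has a subsequence converging to an element of $T$. Since $K$ is compact, for each fixed $n$ the sets $T_j^n(K)$ eventually lie in any given neighborhood of $T^n(K)$. Hence (a) and (c) are open. Likewise, violations of (b) by the sets $T_j$ converge along a subsequence to a violation by $T$, so (b) is open.

Now fix $A_1,\dots,A_m$. Let $\gamma,\delta>0$ be small, with $4\delta<\epsilon$, and take $R$ from Lemma 4.1.

For (a), use the perturbation $B_i=(1-\gamma)A_i$ of [17, Lemma 4.1]. Then $f\le(1-\gamma)^n\sup f$ on the range of any product of $n$ of these mappings. This suffices, because $f$ is bounded away from zero on $\{x\in K:\|x\|\ge\epsilon\}$.

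For (b), apply Lemma 4.1 repeatedly to obtain $J_1,\dots,J_m$ such that the spans of $R(K),J_1(K),\dots,J_m(K)$ form a direct sum. Put
$$B_i=(1-\gamma)RA_i+\gamma J_i.$$
Suppose that $B_ix=B_jy$. If $i=j$, then $J_ix=J_iy$, so $\|x-y\|\le2\delta$. If $i\ne j$, then $J_ix=0=J_i0$ and $J_jy=0=J_j0$, so $\|x\|,\|y\|\le2\delta$.

For (c), put $B_i=RA_i$ and $Px=(1-\gamma)Rx+\gamma z$, where $z\in K\setminus\operatorname{span}R(K)$. □

Observe that $T=T(\mathbf A)$ has properties (a)–(c) for all $\epsilon=1/k$ exactly when the three conditions of Theorem 1.1 hold.

*Proof of Theorem 1.3.* By Theorem 1.2, $A$ is conjugate to $S$ if and only if $\{A\}$ has properties (a)–(c) for all $\epsilon=1/k$. Apply Lemma 4.2 and Baire's theorem. □

*Proof of Theorem 1.4.* By Lemma 4.2, the three conditions of Theorem 1.1 hold on a dense $G_\delta$ subset of $\mathfrak M_u$. It remains to identify the space $T(\mathbf A)$ for a generic $\mathbf A$.

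Let $\mathcal U_t$ be the set of sequences with $\inf_{s\ne t}\rho(A_s,A_t)>0$. Let $\mathcal W_k$ be the set of sequences for which $\mathbb N$ has a finite partition into sets $N_i$ such that

- the sets $T_i=\{A_t:t\in N_i\}$ have diameter less than $1/k$ and lie at positive distances from one another;
- for each infinite $N_i$ there is an infinite $N_j$, $j\ne i$, with $\operatorname{diam}(T_i\cup T_j)<1/k$.

The sets $\mathcal U_t$ and $\mathcal W_k$ are open. To see that they are dense, start from a sequence with finitely many values. The convex set $\mathfrak A$ has no isolated points. To enter $\mathcal U_t$, move $A_t$ to a nearby new value. To enter $\mathcal W_k$, split each infinite level set of the sequence into two infinite parts, and assign a nearby new value to one of them.

Let $\mathbf A$ belong to all these sets, and put $T=T(\mathbf A)$. The terms $A_t$ are distinct, and they are precisely the isolated points of $T$. The set $T'$ of its remaining points is nonempty and compact. For each $k$, the closures of the sets $T_i$ form a clopen partition of $T$, and the closure of $T_i$ meets $T'$ exactly when $N_i$ is infinite. Thus $T'$ is zero-dimensional and has no isolated points, so it is a Cantor set.

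By Pełczyński's theorem [16], two infinite compact metric spaces with dense sets of isolated points are homeomorphic whenever their sets of nonisolated points are homeomorphic. Hence there is a homeomorphism $\theta$ of $T$ onto the closure of $M$. It maps the isolated points onto $M$. Put $\theta_t=\theta(A_t)$ and apply Theorem 1.1. □

## 5. Proof of Theorem 1.5

We normalize the energy pair so that $x_*=0$, $F(0)=0$ and $c=1$. The domain $D$ of $F$ is then the linear span of $K$, and we may assume that it is dense in $X$.

We first put $f$ alone into normal form. Since $F$ need not be strictly convex, we use the following theorem of Larman and Rogers [15]. Let $C\subset\mathbb R^m$, $m\ge3$, be a convex body and let $L$ be a hyperplane. Consider the segments in $\partial C$ which are parallel to $L$ but lie in neither of the two supporting hyperplanes parallel to $L$. Their unit direction vectors form a set of $(m-2)$-dimensional measure zero.

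**Lemma 5.1.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, with compact sublevel sets and a unique minimizer, and let $1\le n\le N$. Arbitrarily close to the coordinate projection there is a linear surjection $P:\mathbb R^N\to\mathbb R^n$ such that $\varphi$ has exactly one minimizer on each fiber of $P$.*

*Proof.* The case $n=N$ is trivial. Let $n=N-1$. Apply the theorem just quoted to the bodies $\{(a,t):\varphi(a)\le t\le k\}$, for integers $k>\min\varphi$, with $L=\{t=0\}$. It follows that, for almost every direction $v$, the function $\varphi$ is not constant on any nondegenerate segment parallel to $v$. Choose such a $v$ close to $e_N$, and let $P$ be the projection onto $\mathbb R^{N-1}$ along $v$.

The function $a\mapsto\min_{P^{-1}(a)}\varphi$ again satisfies the hypotheses of the lemma. The general case follows by repeating this step and composing the projections. □

The coordinates in the next proof follow Kadets's method of successive deviations [10]; see also [3].

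**Lemma 5.2.** *There is a homeomorphism $\xi:K\to\mathbb B$ with $\|\xi(x)\|^2=f(x)$ for all $x\in K$.*

*Proof.* A linearly independent tuple $\pi\in(X^*)^n$ maps $D$ onto $\mathbb R^n$. The function
$$\varphi_\pi(a)=\min\{F(x):\pi x=a\}$$
is therefore finite and convex. It has compact sublevel sets and the unique minimizer $0$. Call $x$ *$\pi$-minimal* if $F(x)=\varphi_\pi(\pi x)$. Let $O_{n,k}$ be the set of independent $n$-tuples $\pi$ such that any two $\pi$-minimal points of $K$ in the same fiber are at distance less than $1/k$.

The set $O_{n,k}$ is open. By compactness, it suffices to show that if $\pi^j\to\pi$ with $\pi$ independent, and if $\pi^j$-minimal points $x^j\in K$ converge to $x$, then $x$ is $\pi$-minimal. Choose an $n$-dimensional subspace $Y\subset D$ on which $\pi$ is invertible. For $w\in D$ with $\pi w=\pi x$, and for large $j$, put
$$w^j=w+(\pi^j|_Y)^{-1}(\pi^jx^j-\pi^jw).$$
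Then $\pi^jw^j=\pi^jx^j$, and $w^j\to w$ within $w+Y$, where $F$ is finite and hence continuous. Thus $F(x)\le\liminf F(x^j)\le\lim F(w^j)=F(w)$.

The set $O_{n,k}$ is also dense. Independent tuples are dense, and by compactness each of them extends to an independent $N$-tuple $\Pi$ whose fibers in $K$ have diameter less than $1/k$. Apply Lemma 5.1 to $\varphi_\Pi$. If $x$ and $y$ are $P\Pi$-minimal points of the same fiber, then $\Pi x$ and $\Pi y$ minimize $\varphi_\Pi$ on the same fiber of $P$. Hence $\Pi x=\Pi y$, and so $P\Pi\in O_{n,k}$.

For a sequence $(\ell_i)$ in the completely metrizable product space $(X^*)^{\mathbb N}$, write $\pi_n=(\ell_1,\dots,\ell_n)$. For each $k$, the condition that the fibers of some $\pi_n$ in $K$ all have diameter less than $1/k$ is open by compactness. It is dense because it can be met by changing only distant terms. By Baire's theorem, we can fix a sequence satisfying all these conditions, with $\pi_n\in O_{n,k}$ for all $n$ and $k$.

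Put $\varphi_n=\varphi_{\pi_n}$ and $K_n=\pi_n(K)=\{\varphi_n\le1\}$, with $\pi_0=0$ and $\varphi_0=0$. Over each $a\in K_{n-1}$ there is exactly one $\pi_{n-1}$-minimal point. Hence the convex coercive function $s\mapsto\varphi_n(a,s)$ attains its minimum $\varphi_{n-1}(a)$ at a single point $m_n(a)$. The function $m_n$ has compact graph, so it is continuous. Define continuous functions on $K$ by
$$\xi_n(x)=\operatorname{sgn}\bigl(\ell_n(x)-m_n(\pi_{n-1}x)\bigr)\,\bigl(\varphi_n(\pi_nx)-\varphi_{n-1}(\pi_{n-1}x)\bigr)^{1/2}.$$
For fixed $\pi_{n-1}x$, the right-hand side, as a function of the variable $\ell_n(x)$, is an increasing bijection of $\mathbb R$. By induction, $(\xi_1,\dots,\xi_n)$ induces a bijection of $K_n$ onto the Euclidean unit ball of $\mathbb R^n$, and
$$\xi_1(x)^2+\dots+\xi_n(x)^2=\varphi_n(\pi_nx).$$

The $\pi_n$-minimal point $x^n$ over $\pi_nx$ converges to $x$ and satisfies $F(x^n)\le F(x)$. By lower semicontinuity, $\varphi_n(\pi_nx)\to F(x)$. Thus $\xi=(\xi_n)$ is a continuous injection of $K$ into $\mathbb B$ with $\|\xi(x)\|^2=f(x)$. Its range is compact, and it is dense because $P_n\xi(K)=P_n\mathbb B$ for every $n$. Hence $\xi$ is a homeomorphism onto $\mathbb B$. □

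*Proof of Theorem 1.5.* Since $\xi$ and $\xi^{-1}$ are uniformly continuous, conjugation by $\xi$ is a homeomorphism both for the spaces of mappings and for the spaces of equicontinuous sequences. We may therefore take $K=\mathbb B$, regarded as a subset of the completion of $(\ell^2,|\cdot|)$, with $f$ the square of the $\ell^2$ norm $\|\cdot\|$. Then $\mathfrak A=\mathfrak D$.

For $\Phi\in\mathfrak D$ and $k\in\mathbb N$, consider two further properties of a compact set $T\subset\mathfrak D$:

(d) some $g\in G_1$ satisfies (2.1) with $Z=T(\mathbb B)$ and $\eta=1/k$;

(e) $\|Ax\|>\|P_kx\|-1/k$ for all $A\in T$ and $x\in\mathbb B$.

Property (d) is open, since the same $g$ works on a neighborhood of $Z$. Property (e) is open, since the pairs $(A,x)$ violating its inequality form a closed set and $\mathbb B$ is compact.

Let $A_1,\dots,A_m\in\mathfrak D$. The mappings $P_NA_i$ approximate them and have flat joint range, so they satisfy (d) by Lemma 2.3. The same lemma shows that $S(\mathbb B)$ is tame. Applying (2.1) to $A_iS^*\in\mathfrak D$, we find $g_i\in G_1$ such that $g_iS$ is arbitrarily close to $A_iS^*S=A_i$. The mappings $g_iS$ preserve the norm, so they satisfy (e). Both properties are therefore robust.

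Intersect the dense $G_\delta$ sets obtained in Section 4 with the open dense sets given by (d) and (e), for all $k$ and all $\Phi$ in a countable dense subset of $\mathfrak D$. For an element of the resulting set, let $T=\{A\}$ or $T=T(\mathbf A)$. Take $\theta(A)=0$ in the first case, and take $\theta$ from the proof of Theorem 1.4 in the second.

By (d), the set $T(\mathbb B)$ is tame. By (e), every element of $T$ preserves the norm. Hence (3.2) is a norm-preserving homeomorphism between tame sets, and by Lemma 2.4 it extends to some $g\in G_1$. Lemma 3.1 with $G=G_1$ now provides a norm-preserving conjugacy. Composing its inverse with $\xi$ gives the required homeomorphism $h$. □

For the spaces of mappings considered here, the classification above goes beyond convergence statements of the kind which originate in the work of De Blasi and Myjak [4]. Its proof relies on compactness throughout, beginning with Keller's theorem [14], and we do not know whether Theorem 1.3 has an analogue for noncompact $K$.

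## References

[1] Anderson, R. D., *On topological infinite deficiency*, Michigan Math. J. **14** (1967), 365–383.

[2] Bernardes, N. C., Jr., U. B. Darji, *Graph theoretic structure of maps of the Cantor space*, Adv. Math. **231** (2012), 1655–1680.

[3] Bessaga, C., A. Pełczyński, *Selected Topics in Infinite-Dimensional Topology*, PWN, Warsaw, 1975.

[4] De Blasi, F. S., J. Myjak, *Sur la convergence des approximations successives pour les contractions non linéaires dans un espace de Banach*, C. R. Acad. Sci. Paris Sér. A **283** (1976), 185–187.

[5] Dijkstra, J. J., J. van Mill, *Topological equivalence of discontinuous norms*, Israel J. Math. **128** (2002), 177–196.

[6] Dixmier, J., A. Douady, *Champs continus d'espaces hilbertiens et de C\*-algèbres*, Bull. Soc. Math. France **91** (1963), 227–284.

[7] Edelstein, M., *On the representation of mappings of compact metrizable spaces as restrictions of linear transformations*, Canad. J. Math. **22** (1970), 372–375.

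[8] Eisner, T., T. Mátrai, *On typical properties of Hilbert space operators*, Israel J. Math. **195** (2013), 247–281.

[9] Gabour, M., S. Reich and A. J. Zaslavski, *A class of dynamical systems with a convex Lyapunov function*, Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc., 27, Amer. Math. Soc., Providence, RI, 2000, pp. 83–91.

[10] Kadets, M. I., *Proof of the topological equivalence of all separable infinite-dimensional Banach spaces*, Funct. Anal. Appl. **1** (1967), 53–62.

[11] Kechris, A. S., *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] Kechris, A. S., C. Rosendal, *Turbulence, amalgamation, and generic automorphisms of homogeneous structures*, Proc. London Math. Soc. (3) **94** (2007), 302–350.

[13] Klee, V. L., *Some topological properties of convex sets*, Trans. Amer. Math. Soc. **78** (1955), 30–45.

[14] Keller, O. H., *Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum*, Math. Ann. **105** (1931), 748–758.

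[15] Larman, D. G., C. A. Rogers, *Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body*, Proc. London Math. Soc. (3) **23** (1971), 683–698.

[16] Pełczyński, A., *A remark on spaces $2^X$ for zero-dimensional $X$*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. **13** (1965), 85–89.

[17] Reich, S., A. J. Zaslavski, *Convergent infinite products and the minimization of convex functions*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **59** (2005), 107–117.

[18] Reich, S., A. J. Zaslavski, *Genericity in Nonlinear Analysis*, Springer, New York, 2014.

[19] Wong, R. Y. T., *On homeomorphisms of certain infinite dimensional spaces*, Trans. Amer. Math. Soc. **128** (1967), 148–154.
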